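# The Laws of Merging Uniform Learners with Bounded Mind Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform learner receives a description of a class of recursive functions and has to identify the members of that class. Zilles showed that, if the hypothesis spaces may be chosen freely, the number of guesses needed is subadditive under unions of description sets. The question studied here is which other laws this number obeys. The possible costs of the unions of $n$ description sets are characterized exactly by a finite game. The main result is that these cost vectors fill an explicit polyhedral cone, up to an error depending only on $n$. This yields a complete list of the linear laws of merging. The list goes beyond subadditivity, and no finite set of laws generates it for all $n$. Furthermore, a finite union is learnable with $m$ mind changes iff every union of at most $2^{m+1}$ of its parts is. Finally, the cost of a union exceeds that of a fractional cover by a factor of at most 2 for free hypothesis spaces and at most 4 for an acceptable numbering, and both constants are optimal.

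## 1 Introduction

In Gold's model of Inductive Inference [8] a learner reads the values of a recursive function and has to converge to a program for it. A standard measure of its effort is the number of mind changes [7]. Uniform learning [9] poses the same task for many classes at once: the learner is also given a description of the class from which the function is drawn.

Learnable classes are not closed under union [5], and Zilles [16] showed that the same holds for uniformly learnable sets of descriptions. She also found a setting in which merging always succeeds. If each description may have its own hypothesis space, then learners with $k_1$ and $k_2$ mind changes can be merged into one with $k_1+k_2+1$ mind changes [16, Theorem 3]. If the first guess is counted too, this says that the cost of a union is at most the sum of the costs.

Is that all one can say about the cost of merging? Suppose that $n$ description sets are given and that good learners are known for some of their unions. Subadditivity only allows one to select learners which together cover all the sets, and to pay for each of them. It gains nothing from the fact that a set may be handled by several learners. To find out what can be gained, one has to know which *profiles* exist, that is, which vectors of $2^n-1$ numbers occur as the costs of all unions of $n$ description sets. The analogous question for Shannon entropy leads to the theory of information inequalities [15].

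This question is answered below. The profiles are characterized by a finite game, and classes of two functions suffice to realize all of them. An analysis of the game gives all linear laws, each of which expresses a weighted majority vote. The answer depends strongly on the hypothesis spaces. For a fixed acceptable numbering the majority laws remain true up to a factor of 2. If the described numberings themselves have to be used, nothing survives except monotonicity.

Apart from [16], the closest work is that of Apsītis, Freivalds, Simanovskis and Smotrovs [3]. For fixed bounds in the non-uniform model, they determine which patterns of learnable and unlearnable unions occur. Theorem 2 is a counterpart of their closedness theorems, whereas the other results concern different bounds for different unions. Games have been used to compare teams of finite learners [2]. Trade-offs between team size and mind changes, for teams with one successful member, are studied in [10]. Several techniques are borrowed. The diagonalizations extend that of [16, Theorem 4], and weighted voting is a familiar method [11]. The game resembles the liar and tenure games in [14]. Its analysis uses Blackwell's half-space condition [6] and an argument in the style of Bárány's balancing games [4].

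## 2 Preliminaries

Recursion-theoretic notions follow [12]. The set of total recursive functions is $\mathcal R$. Fix an acceptable numbering $\tau$ of the one-place and an acceptable numbering $(\varphi^b)_{b\in\mathbb N}$ of the two-place partial-recursive functions. The number $b$ *describes* the recursive core $\mathcal R_b=\{\varphi^b_j\mid j\in\mathbb N\}\cap\mathcal R$. By the recursion theorem, a construction of $\varphi^b$ may use $b$. Finite objects are identified with their codes, and $f[x]=(f(0),\dots,f(x))$.

A *learner* is a total recursive function $S$ which maps a description $b$ and a finite segment $\sigma$ to a number or to "?". It returns "?" on the empty segment and never goes back from a number to "?". Each change of its output along a segment or function is a *guess*. Thus $m$ mind changes correspond to $m+1$ guesses. Totality is no restriction [16, Proposition 1]. Given $b$, the learner *identifies* $f$ with respect to a partial-recursive numbering $\psi$ if $S(b,f[x])$ converges to some $j$ with $\psi_j=f$. A learner which is allowed $a$ guesses is always assumed to obey this bound on every input, since further guesses can be suppressed.

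Let $[n]=\{1,\dots,n\}$, let $\mathcal M$ be the family of non-empty subsets of $[n]$, and let $\mathcal M_i=\{X\in\mathcal M\mid i\in X\}$. Vectors in $\mathbb R^{\mathcal M}$ are compared coordinatewise, and $w\cdot c$ is their inner product. For $P\subseteq\mathcal M$, the indicator vector is $1_P$, and $w(P)=w\cdot1_P$.

Besides Farkas' lemma, the following variant of it, known as Ville's alternative, is needed (cf. [13]). For any vectors $d_1,\dots,d_l$, either $\sum_j\alpha_jd_j\le0$ for some non-zero $\alpha\ge0$, or some $w\ge0$ satisfies $w\cdot d_j>0$ for all $j$.

## 3 Profiles and the Merging Game

**Definition 1.** *For $B\subseteq\mathbb N$, let $\operatorname{cost}(B)$ be the least $a\in\mathbb N$ for which some learner has the following property: for every $b\in B$ there is a numbering $\psi$ such that, given $b$, the learner identifies all $f\in\mathcal R_b$ with respect to $\psi$, using at most $a$ guesses. The cost is infinite if there is no such $a$. Requiring $\psi=\tau$ or $\psi=\varphi^b$ defines $\operatorname{cost}_\tau(B)$ and $\operatorname{cost}_\varphi(B)$, respectively.*

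In the notation of [16], $\operatorname{cost}(B)\le m+1$ means $B\in\operatorname{suit}(\mathrm{EX}_m,\mathrm{EX}_m)$, and likewise with the subscripts. Clearly $\operatorname{cost}\le\operatorname{cost}_\tau\le\operatorname{cost}_\varphi$.

**Definition 2.** *Given $B_1,\dots,B_n\subseteq\mathbb N$, write $B_X=\bigcup_{i\in X}B_i$. A vector $c\in\mathbb N^{\mathcal M}$ is a profile if there are $B_1,\dots,B_n$ with $c(X)=\operatorname{cost}(B_X)$ for all $X\in\mathcal M$. The $\tau$-profiles and $\varphi$-profiles are defined analogously.*

The *merging game* depends on a budget $r\in\mathbb N^{\mathcal M}$ and a set $Y\in\mathcal M$. Its positions are vectors $u\in\mathbb N^{\mathcal M}$, and it starts at $0$. In each round Splitter names a *split* $(i,P,Q)$. This consists of some $i\in Y$ and a partition of $\mathcal M_i$ into parts $P$ and $Q$, one of which may be empty. Chooser then moves to $u^{i,P}$ or $u^{i,Q}$, where
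$$u^{i,P}=\max(u+1_P,\,1_{\mathcal M_i}).$$
Splitter tries to keep $u\le r$ for as many rounds as possible.

The coordinate $u(X)$ stands for the number of guesses spent by a learner for $B_X$. When two functions in a core described in $B_i$ branch apart, every learner responsible for $B_i$ must make a new guess on at least one of them. It must also make some guess on each of them.

Formally, let $W_0=\{u\mid u\le r\}$, and let $W_{t+1}$ consist of all $u$ for which some split has both successors in $W_t$. By induction each $W_t$ is closed downwards, and hence $W_{t+1}\subseteq W_t$. One part of every split is non-empty, so $W_t=\emptyset$ for $t>\sum_Xr(X)$. For $u\le r$ put $V(u)=\max\{t\mid u\in W_t\}$. The *value* of the game is $v_Y(r)=V(0)$. It is computable from $n$, $Y$ and $r$.

## 4 Results on the Profiles of Unions

The first two lemmas show that the game captures the cost of merging exactly.

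**Lemma 1.** *If $\operatorname{cost}(B_X)\le r(X)$ for all $X\in\mathcal M$, then $\operatorname{cost}(B_Y)\le v_Y(r)$ for all $Y\in\mathcal M$.*

*Proof.* Fix $Y$ and learners $T_X$ witnessing the assumption. Given $b$, let $u_\sigma(X)$ be the number of guesses of $T_X$ along $\sigma$. Then $u_\sigma\le r$, and $V(u_\sigma)$ does not increase as $\sigma$ grows. Let $S(b,\sigma)$ be "?" if $V(u_\sigma)=V(0)$. Otherwise let it be the shortest prefix $\rho$ of $\sigma$ with $V(u_\rho)=V(u_\sigma)$. This learner makes at most $v_Y(r)$ guesses.

Let $i\in Y$ and $b\in B_i$. For $X\in\mathcal M_i$, let $\eta^X$ be a hypothesis space with which $T_X$ succeeds on $\mathcal R_b$. Call $P\subseteq\mathcal M_i$ *heavy at $\rho$* if $u_\rho^{i,P}\notin W_{V(u_\rho)}$. To compute $\psi_\rho(x)$, search for a set $P$ heavy at $\rho$ and a number $y$ such that
$$T_X(b,\rho)\in\mathbb N\quad\text{and}\quad\eta^X_{T_X(b,\rho)}(x)=y\qquad\text{for all }X\in P,$$
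and return the first $y$ found. This defines a partial-recursive numbering $\psi$.

Let $f\in\mathcal R_b$, and let $u$ be the final value of $u_{f[x]}$. Then $u\ge1_{\mathcal M_i}$. Both successors of $0$ under a split $(i,P,Q)$ equal $1_{\mathcal M_i}$, so $V(0)>V(u)$. Hence $S$ converges on $f$ to some $\rho$. Put $t=V(u_\rho)=V(u)$, and let $D$ be the set of all $X\in\mathcal M_i$ for which $T_X$ makes a guess on $f$ after $\rho$.

Since $u_\rho^{i,D}\le u\in W_t$, no subset of $D$ is heavy at $\rho$. The set $\mathcal M_i\setminus D$ is heavy, because otherwise $u_\rho\in W_{t+1}$. For every $X$ in this set, $T_X(b,\rho)$ is a correct program. So the search terminates for every $x$. Every heavy set meets $\mathcal M_i\setminus D$, so the value returned is $f(x)$. Thus $\psi_\rho=f$. □

**Lemma 2.** *For every $r\in\mathbb N^{\mathcal M}$ there are sets $B_1,\dots,B_n$, describing cores with at most two elements, such that*
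$$v_Y(r)\le\operatorname{cost}(B_Y)\le\operatorname{cost}_\varphi(B_Y)\le r(Y)\qquad\text{for all }Y\in\mathcal M.$$

*Proof. Definition of $B_1,\dots,B_n$.* Fix distinct positive integers $\kappa(e,P)$ for $e\in\{0,1\}$ and $P\subseteq\mathcal M$. The value $\kappa(e,P)$ is said to *call* the elements of $P$. Let $T_X(b,\sigma)=\langle X,\rho\rangle$, where $\rho$ is the longest prefix of $\sigma$ whose last value calls $X$. If there is none, let $T_X(b,\sigma)={?}$. So $T_X$ makes one guess per call.

Let $B_i$ consist of all $b$ such that $\operatorname{card}\mathcal R_b\le2$ and each $T_X$ with $X\in\mathcal M_i$ identifies all of $\mathcal R_b$ with respect to $\varphi^b$, using at most $r(X)$ guesses. *End definition.*

Only the first inequality needs proof. Let $t=v_Y(r)$ and assume that $S$ witnesses $\operatorname{cost}(B_Y)<t$. A numbering $\varphi^b$ is constructed in stages. Stage $s$ starts with a segment $\sigma$ satisfying the following conditions, which hold for $s=0$ and the empty segment.

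1. Given $b$, the learner $S$ makes at least $s$ guesses along $\sigma$. In particular $s<t$.
2. The vector $u$ counting the calls in $\sigma$ belongs to $W_{t-s}$.
3. Only finitely many values of $\varphi^b$ have been defined. If $T_X(b,\sigma)=j\in\mathbb N$, then $\varphi^b_j$ is so far a prefix of $\sigma$. If $|\rho|>|\sigma|$, then $\varphi^b_{\langle X,\rho\rangle}$ is still empty.

*Stage $s$.* Choose a split $(i,P_0,P_1)$ with both successors of $u$ in $W_{t-s-1}$. Put $Z=\{X\in\mathcal M_i\mid u(X)=0\}$ and
$$f_e=\sigma\,\kappa(e,P_e\cup Z)\,0^\infty\qquad(e=0,1).$$
The calls in $f_e$ are counted by $u^{i,P_e}$. For $X\in\mathcal M_i$, let $j(X,e)$ be the last guess of $T_X$ on $f_e$. These indices are pairwise distinct, because each such $X$ is called at argument $|\sigma|$ in at least one of the two functions, and the functions differ there. By condition 3, each $\varphi^b_{j(X,e)}$ is so far a prefix of $\sigma$.

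For $x=|\sigma|,|\sigma|+1,\dots$ extend every $\varphi^b_{j(X,e)}$ to $f_e[x]$, until $S(b,f_e[x])\ne S(b,\sigma)$ for some $e$. Then start stage $s+1$ with this segment $f_e[x]$. *End stage $s$.*

The three conditions are preserved. By condition 1 some stage never ends. For that stage $\mathcal R_b=\{f_0,f_1\}$ and $b\in B_i\subseteq B_Y$. But $S$ has the same limit on $f_0$ and $f_1$, so it fails in every hypothesis space. □

**Theorem 1.** *A vector $c\in\mathbb N^{\mathcal M}$ is a profile iff $c(Y)\le v_Y(c)$ for all $Y\in\mathcal M$. In particular, the set of profiles is decidable. Every profile can be realized with cores of at most two elements, and is also a $\tau$-profile and a $\varphi$-profile.*

*Proof.* Apply Lemmas 1 and 2 with $r=c$. □

*Example 1.* Let $n=2$, $c(\{1\})=a$, $c(\{2\})=a'$ and $c(\{1,2\})=d$, where $\max(a,a')\le d\le a+a'$. Splitter stays within the budget $c$ whenever he uses $i=1$ at most $a$ times, uses $i=2$ at most $a'$ times, and plays at most $d$ rounds. So $c$ is a profile. For two sets there is therefore no restriction beyond monotonicity and subadditivity.

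With more sets, new restrictions appear. The first one is not linear.

**Theorem 2.** *A union of finitely many description sets belongs to $\operatorname{suit}(\mathrm{EX}_m,\mathrm{EX}_m)$ iff every union of at most $2^{m+1}$ of them does. The number $2^{m+1}$ cannot be lowered.*

*Proof.* Put $a=m+1$, $Y=[n]$ and $X_j=[n]\setminus\{j\}$. The family $\mathcal M_i$ contains every $X_j$ except $X_i$.

Let $n>2^a$ and $\operatorname{cost}(B_{X_j})\le a$ for all $j$. By induction on $n$ it suffices to show $\operatorname{cost}(B_Y)\le a$. All unions have cost at most $2a$ by [16, Theorem 3], so the profile can serve as the budget. Chooser ensures that after round $s\le a+1$ at least $2^{a+1-s}$ of the $X_j$ satisfy $u(X_j)\ge s$. This holds after round 1. In the next round at most one of these sets is outside $\mathcal M_i$, so for $s\le a$ one part contains at least $2^{a-s}$ of them. Chooser takes that part. Round $a+1$ thus exceeds the budget, and Lemma 1 applies.

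Now let $n=2^a$. Put $r(X_j)=a$ for all $j$, and $r(X)=a+1$ for all other $X$. No coordinate grows by more than 1 in a round. Splitter ensures that after round $s\le a+1$ at most $2^{a+1-s}-1$ of the $X_j$ satisfy $u(X_j)=s$. Again this holds after round 1. In the next round he chooses $i$ such that $X_i$ is one of these sets, if there are any, and divides the others as evenly as possible. After round $a+1$ the budget is still respected. Lemma 2 yields $2^a$ sets whose union has cost greater than $a$, although any $2^a-1$ of them have a union of cost at most $a$. □

For $m=0$ it thus suffices to check pairs. This is false in the non-uniform model, where Freivalds showed that two successful finite learners out of three achieve more than a single one (see [1]).

The linear restrictions can be listed completely. A *law* is a homogeneous linear inequality satisfied by all profiles of $n$ sets.

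**Definition 3.** *A vector $w\ge0$ is a majority cover of $Y$ if $\max(w(P),w(Q))\ge1$ for every split $(i,P,Q)$ with $i\in Y$. The corresponding majority inequality is*
$$c(Y)\le w\cdot c.$$
*Let $\mathcal K_n$ be the cone of all real vectors $c\ge0$ which satisfy the majority inequalities for all $Y\in\mathcal M$.*

**Theorem 3.** *Let $n\ge1$.*

1. *Every profile lies in $\mathcal K_n$.*
2. *For every $c\in\mathcal K_n$ there is a profile $c'$ with $|c'(X)-c(X)|\le2^{2^n}$ for all $X$.*
3. *From $n$ one can compute finitely many rational majority inequalities which, together with $c\ge0$, define $\mathcal K_n$. The laws are exactly the non-negative combinations of these defining inequalities.*

*Proof. Assertion 1.* Let $c$ be a profile and $w$ a majority cover of $Y$. By always taking a part of weight at least 1, Chooser increases $w\cdot u$ by at least 1 per round. Hence $c(Y)\le v_Y(c)\le w\cdot c$.

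*Assertion 2.* Put $r(X)=\lfloor c(X)\rfloor+2^{2^n}$. By Lemma 2 it suffices to prove $v_Y(r)\ge\lfloor c(Y)\rfloor$ whenever $c(Y)\ge1$. Fix such a $Y$. Put $z=c/c(Y)$, and $d_P=1_P-z$ for $P\subseteq\mathcal M$.

*Claim.* For every $w\ge0$ there is a split $(i,P,Q)$ with $w\cdot d_P\le0$ and $w\cdot d_Q\le0$.

Otherwise the minimum $\theta$ of $\max(w(P),w(Q))$ over all splits exceeds $w\cdot z\ge0$. Then $w/\theta$ is a majority cover of $Y$ with $(w/\theta)\cdot c<c(Y)$, contradicting $c\in\mathcal K_n$. This proves the claim.

Let $P_1,\dots,P_s$ be the parts taken by Chooser so far. Splitter maintains coefficients $\lambda_P\in[0,1]$, initially zero, such that
$$\sum_{j=1}^sd_{P_j}\le\sum_{P\subseteq\mathcal M}\lambda_Pd_P.\tag{1}$$
Before each round he reduces them as follows. Suppose that some non-zero $\alpha\ge0$, supported within the support of $\lambda$, satisfies $\sum_P\alpha_Pd_P\le0$. He then subtracts from $\lambda$ the largest multiple of $\alpha$ that leaves it non-negative. This preserves (1) and shrinks the support.

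When no such $\alpha$ remains, Ville's alternative gives some $w\ge0$ with $w\cdot d_P>0$ whenever $\lambda_P>0$. Splitter plays the split which the claim provides for $w$. Both of its parts have coefficient zero. Giving the chosen part the coefficient 1 therefore restores (1).

By induction, the position after $s$ rounds satisfies $u(X)\le1+\sum_j1_{P_j}(X)$. For $s\le c(Y)$, inequality (1) now gives
$$u(X)\le1+s\,z(X)+2^{\operatorname{card}\mathcal M}\le c(X)+2^{2^n}.$$
Since $u$ is integral, $u\le r$, as required.

*Assertion 3.* The majority covers of $Y$ form a finite union of rational polyhedra, one for each way of selecting in every split a part that must have weight at least 1. These polyhedra lie in the non-negative orthant. For $c\ge0$, the minimum of $w\cdot c$ on each non-empty one is therefore attained at a vertex. So the finitely many vertices suffice to define $\mathcal K_n$.

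Every inequality valid on $\mathcal K_n$ holds for all profiles, by Assertion 1. Conversely, every law holds for each $c\in\mathcal K_n$: apply Assertion 2 to $tc$, divide by $t$, and let $t\to\infty$. Farkas' lemma completes the proof. □

*Example 2.* If every element of $Y$ lies in at least $2k-1$ of the sets $X_1,\dots,X_N$, then
$$k\,c(Y)\le c(X_1)+\dots+c(X_N)\tag{2}$$
is a law, because weight $1/k$ for each $X_j$ gives a majority cover. The case $k=1$ comprises monotonicity and subadditivity.

The case $k=2$ is already new. Index ten description sets by the three-element subsets of $[5]$. Let $Y$ consist of all these triples, and $X_j$ of those containing $j$. Let $c(X)$ be the least number of sets $X_j$ needed to cover $X$. This function is monotone and subadditive, with $c(X_j)=1$ and $c(Y)=3$. It violates (2), so no positive multiple of it is a profile.

One might hope that a few such laws generate all others. An *instance* of a law for $n_0$ sets is obtained by choosing non-empty $Z_1,\dots,Z_{n_0}\subseteq[n]$ and replacing each $c(X)$ by $c(Z_X)$, where $Z_X=\bigcup_{i\in X}Z_i$. The next theorem shows that finitely many laws do not suffice, even up to a constant factor.

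**Theorem 4.** *For every finite set of laws and every constant $C$ there are $n$ and a vector $c\ge0$ which satisfies all instances of these laws, but violates an inequality (2) by a factor greater than $C$.*

*Proof.* By Theorem 3 the given laws may be assumed to be majority inequalities $c(Y)\le w\cdot c$. For $i\in Y$, either some $X\in\mathcal M_i$ has $w(X)\ge1$, or $w(\mathcal M_i)>1$. Otherwise the total weight would be exactly 1, and splitting off one set of positive weight would leave two parts of weight below 1. By continuity there is a single $q>1$ such that
$$\sum_{X\in\mathcal M_i}w(X)^q\ge1$$
for all the given pairs $(Y,w)$ and all $i\in Y$.

Identify $[n]$ with the family of all $(2k-1)$-element sets $E\subseteq[4k]$. Call a non-negative $x\in\mathbb R^{4k}$ *feasible for* $Z\subseteq[n]$ if $\sum_{j\in E}x_j^q\ge1$ for all $E\in Z$. Let $c(Z)$ be the minimum of $\sum_jx_j$ over these vectors.

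Consider an instance of a given law. Choose optimal vectors $x^X$ for the sets $Z_X$, and put $x=\sum_Xw(X)x^X$. If $i\in Y$ and $E\in Z_i$, then
$$\sum_{j\in E}x_j^q\ \ge\sum_{X\in\mathcal M_i}w(X)^q\sum_{j\in E}(x^X_j)^q\ \ge\ 1.$$
So $x$ is feasible for $Z_Y$, and $c(Z_Y)\le\sum_Xw(X)c(Z_X)$. Thus all instances hold.

The sets $X_j=\{E\mid j\in E\}$ have $c(X_j)\le1$, so (2) demands $c([n])\le4$. However, a vector feasible for $[n]$ has at most $2k-2$ coordinates below $(2k)^{-1/q}$. Hence $c([n])\ge(2k)^{1-1/q}$, which exceeds $4C$ for large $k$. □

## 5 Separations of the Three Models of Uniform Learning

By Theorem 1, prescribing the hypothesis spaces can only add profiles. In the $\varphi$-model it removes every restriction on positive costs except monotonicity.

**Theorem 5.** *Every monotone function $c:\mathcal M\to\{1,2,\dots\}$ is a $\varphi$-profile, realized by descriptions of singleton cores.*

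*Proof.* For $Y\in\mathcal M$, a program $e$ of a learner $S$, and $b\in\mathbb N$, build a numbering as follows.

*Construction.* Let $f=\langle Y,e\rangle0^\infty$. Stage $s$ has a designated element $i_s\in Y$, with $i_0=\min Y$, and the active indices
$$A_s=(Y\setminus\{i_s\})\cup\{n+1+s\}.$$
Start in stage 0. For $x=0,1,2,\dots$ extend the currently active functions to $f[x]$ and compute $h=S(b,f[x])$. If $h\in A_s$ and $s<c(Y)-1$, pass to stage $s+1$. In that case put $i_{s+1}=h$ if $h\in Y$, and $i_{s+1}=i_s$ otherwise. Either way $h\notin A_{s+1}$. *End construction.*

Let $B_i$ consist of all $b$ such that, for some $Y$ and $e$, the numbering built from $(Y,e,b)$ equals $\varphi^b$ and its last stage designates $i$. Then $\mathcal R_b=\{f\}$, and the $\varphi^b$-indices of $f$ are exactly those active in the last stage.

A learner for $B_X$ reads $Y$ and $e$ from $f(0)$. If $Y\not\subseteq X$, it returns $\min(Y\setminus X)$. This is correct, because the last designated element belongs to $X$. If $Y\subseteq X$, it simulates more and more steps of the construction and returns $n+1+s$ for the stage $s$ reached. This takes at most $c(Y)\le c(X)$ guesses. So $\operatorname{cost}_\varphi(B_X)\le c(X)$.

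Conversely, let $e$ be a program of a learner $S$ succeeding on $B_Y$ in the $\varphi$-model. The recursion theorem gives some $b$ for which the numbering built from $(Y,e,b)$ is $\varphi^b$. Then $b\in B_Y$, so $S$ converges on $f$ to an index active in the last stage. That stage must therefore be stage $c(Y)-1$. The outputs ending the earlier stages, followed by the limit, are $c(Y)$ numbers of which consecutive ones differ. So $S$ makes at least $c(Y)$ guesses. □

In the $\tau$-model a hypothesis cannot use the information which $B_i$ contains the description, as it did in Lemma 1. For the majority inequalities this loses a factor of at most 2.

**Lemma 3.** *If $w$ is a majority cover of $Y$, then*
$$\operatorname{cost}_\tau(B_Y)\le2\sum_{X:\,w(X)>0}w(X)\operatorname{cost}_\tau(B_X).$$

*Proof.* Consider only sets $X$ of positive weight. Assume that their costs are finite, and choose optimal learners $T_X$. A number $h$ is *refuted at $\sigma$* if, for some $x<|\sigma|$, the computation of $\tau_h(x)$ ends within $|\sigma|$ steps with a value other than $\sigma(x)$. The *status* of $X$ at $\sigma$ consists of $T_X(b,\sigma)$ and the information whether it is refuted. Along any function it changes at most $2\operatorname{cost}_\tau(B_X)$ times.

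The learner $S$ updates its output whenever the sets whose status has changed since the previous update, or since the start, have total weight at least 1. This gives the required bound on its guesses. At an update at $\rho$ it returns a program which, on input $x$, searches for a family $P$ with $w(P)\ge1$ and a value $y$ such that all $T_X(b,\rho)$, $X\in P$, are programs unrefuted at $\rho$ with value $y$ on input $x$. The program returns the first $y$ found.

Let $i\in Y$, $b\in B_i$ and $f\in\mathcal R_b$. Since $w(\mathcal M_i)\ge1$, there is an update on $f$. Let the last one occur at $\rho$, and let $D$ consist of the sets whose status changes afterwards. Then $w(D)<1$, and hence $w(\mathcal M_i\setminus D)\ge1$. The hypotheses of this family at $\rho$ are correct, so the search terminates. If it found $P$ and $y\ne f(x)$, every hypothesis from $P$ would later be refuted or replaced. This would give $P\subseteq D$, which is impossible. □

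To compare the three models, call $w\ge0$ a *fractional cover* of $Y$ if $w(\mathcal M_i)\ge1$ for all $i\in Y$. Let $\gamma$ be the least constant such that $c(Y)\le\gamma\,w\cdot c$ for all $n$, all profiles $c$, all $Y$ and all fractional covers $w$ of $Y$. Define $\gamma_\tau$ and $\gamma_\varphi$ analogously, allowing the value $\infty$.

**Theorem 6.** *$\gamma=2$, $\gamma_\tau=4$ and $\gamma_\varphi=\infty$.*

*Proof.* Twice a fractional cover is a majority cover. So $\gamma\le2$ by Theorem 3, and $\gamma_\tau\le4$ by Lemma 3. Theorem 5 gives $\gamma_\varphi=\infty$, already for $n=2$.

*Proof of $\gamma\ge2$.* For $n\ge2$ let $c([n])=2$, and $c(X)=1$ for all other $X$. It is first shown that $c\in\mathcal K_n$. Every majority cover has total weight at least 1, so only majority covers $w$ of $[n]$ need checking.

List the non-empty proper subsets of $[n]$ as $X^0,X^1,\dots$ in order of non-increasing weight, and let $s$ be their total weight. Each of the families $\{X^1,X^3,\dots\}$ and $\{X^2,X^4,\dots\}$ has weight at most $s/2$. Choose $i\notin X^0$, intersect both families with $\mathcal M_i$, and add $[n]$ to one of them. This is a split. Hence $1\le w([n])+s/2=(w\cdot c)/2$, which proves $c\in\mathcal K_n$.

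Weight $1/(n-1)$ on every $(n-1)$-element set gives a fractional cover $w$ of $[n]$ with $w\cdot c=n/(n-1)$. Theorem 3, applied to large multiples of $c$, yields $\gamma\ge2(n-1)/n$ for every $n$.

*Proof of $\gamma_\tau\ge4$.* Fix $k,t\ge1$ and put
$$N=\lceil2k+k^2/2+t(k+6)/4\rceil.$$
The value $2+\langle j,h\rangle$ *announces* the $\tau$-program $h$ for $j\in[N]$. Let $T_j$ wait for the first announcement for $j$ and then keep that program. For each $k$-element set $E\subseteq[N]$, let $B_E$ consist of all descriptions of singletons $\{f\}$ such that every $T_j$ with $j\in E$ identifies $f$ with respect to $\tau$.

The union belonging to $X_j=\{E\mid j\in E\}$ has $\tau$-cost at most 1, and weight $1/k$ on each $X_j$ is a fractional cover. By Lemma 3 all unions have finite $\tau$-cost. It suffices to show that the union of all $B_E$ has $\tau$-cost at least $t$. For then $\gamma_\tau\ge tk/N$, which tends to $4k/(k+6)$ as $t\to\infty$, and $k$ is arbitrary.

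Assume that $S$ succeeds on this union with fewer than $t$ guesses. A numbering $\varphi^b$ is constructed in stages. Every announcement uses a $\tau$-program for a new, still empty function $\varphi^b_l$. Stage $s$ starts with the following data.

- There is a segment $\sigma$ along which $S$, given $b$, makes at least $s$ guesses. A number $j\in[N]$ is *fresh* if $\sigma$ contains no announcement for it.
- There is a set $L$ of $k+\ell$ non-fresh numbers, $0\le\ell\le k^2$, whose announced functions are so far prefixes of $\sigma$.

Only finitely many values of $\varphi^b$ are defined at that point. Initially $L=[k]$ and $\ell=0$, and $\sigma$ consists of one announcement for each element of $L$.

*Stage $s$.* Put $p=\lfloor\ell/k\rfloor$ and $h=S(b,\sigma)$. Choose a $p$-element set $P\subseteq L$ and a set $F$ of $k-p$ fresh numbers. Let $\alpha$ consist of one announcement for each element of $F$, and put $f=\sigma0\alpha0^\infty$. For $x=|\sigma0\alpha|,|\sigma0\alpha|+1,\dots$ extend the functions of $P\cup F$ to $f[x]$, until one of two cases occurs.

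*Case (i).* $S(b,f[x])\ne h$. Start the next stage with $f[x]$, $L\cup F$ and $\ell+k-p$.

*Case (ii).* Case (i) does not apply, $h\in\mathbb N$, and $\tau_h(|\sigma|)$ converges to 0 within $x$ steps. Abandon the functions of $P\cup F$ and put $g=\sigma10^\infty$. Fix $k$ elements of $L\setminus P$, which is possible since $p\le\ell$. For $y=|\sigma|,|\sigma|+1,\dots$ extend their functions to $g[y]$, until $S(b,g[y])\ne h$. Start the next stage with $g[y]$, $L\setminus P$ and $\ell-p$. The elements of $F$ remain fresh. *End stage $s$.*

The bound $\ell\le k^2$ is preserved, because $k-p=\lceil(k^2-\ell)/k\rceil\le k^2-\ell$.

To see that enough fresh numbers are available, put $z=k-\ell/k\in[0,k]$. Let $\Phi$ be the number of non-fresh numbers plus $z^2/2$. Initially $\Phi=k+k^2/2$. In Case (i), with $q=k-p=\lceil z\rceil$, it increases by
$$q-\frac{zq}{k}+\frac{q^2}{2k^2}\le(z+1)\Bigl(1-\frac zk\Bigr)+\frac12\le\frac{k+6}4.$$
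In Case (ii), since $p\le k-z$, it increases by
$$\frac{zp}{k}+\frac{p^2}{2k^2}\le\frac k4+\frac12.$$
Only stages $s<t$ can be reached. So $\Phi\le N-k$ at the start of every stage, and $F$ can be chosen.

Some stage never ends. If its first loop runs forever, then $\mathcal R_b=\{f\}$ and $b\in B_{P\cup F}$. The limit $h$ of $S$ on $f$ is "?" or fails to compute $f(|\sigma|)=0$. If the loop of Case (ii) runs forever, then $\mathcal R_b=\{g\}$, and $b\in B_E$ for the set $E$ of the $k$ elements fixed there. The limit $h$ of $S$ on $g$ satisfies $\tau_h(|\sigma|)=0\ne g(|\sigma|)$. Both possibilities contradict the choice of $S$. □

Theorem 6 shows that the factor 2 in Lemma 3 is optimal. The constant 4 is also sharp in Gold's non-uniform model. If each function of a class is identified by at least $k$ out of $N$ one-guess learners, the vote in Lemma 3 identifies the class with at most $4N/k$ guesses. No smaller constant works, since the learners $T_j$ above ignore descriptions, and a learner for their class is a uniform learner which ignores descriptions too. An exact characterization of the $\tau$-profiles, like that in Theorem 1, is left open.
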